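\documentclass[onecolumn,a4paper,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\DFR}{\mathrm{DFR}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Bin}{\text{\sc Bin}}
\newcommand{\Tail}{\text{\sc Tail}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\good}{\mathtt{G}}

\begin{document}
\title{The Average Decoding Failure Rate of Regular MDPC Codes under Parallel Bit Flipping, up to a Constant Factor}
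\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cryptosystems built on moderate-density parity-check (MDPC) codes need a decoding failure rate (DFR) too small to be simulated. The closed-form estimate of Annechini, Barenghi and Pelosi for two iterations of parallel bit flipping treats parity-checks as independent, and has no proved accuracy. We determine the DFR up to a constant factor, for every number of iterations and with no independence assumption. The DFR is averaged over all $(v,w)$-regular parity-check matrices and all errors of weight $t$, where $v,w,t=\Theta(\sqrt n)$ and the length $n$ is large. The decoder has one fixed threshold for its first iteration and one for all later ones, each in a specified range starting at the majority threshold. Our formulas can be evaluated in polynomial time. They show that all iterations after the third together reduce the average DFR by at most a constant factor. For majority thresholds and odd $v$, we locate the value of $tw/n$ above which the third iteration gives an exponential gain. In the same setting, we prove that the earlier estimate, given exact syndrome statistics as input, is too large by a factor exponential in $v$. We also prove that, for any fixed number of majority iterations greater than one, quasi-cyclic codes drawn without key rejection have an average DFR at least that of regular codes raised to the power $1/2+o(1)$. The results are asymptotic and do not certify concrete parameter sets.
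\end{abstract}

\begin{IEEEkeywords}
Regular binary codes, MDPC codes, Decoding failure rate, Parallel bit flipping, Switchings, Code-based cryptography
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} binary code is $(v,w)$-regular if it has a parity-check matrix with $v$ ones in every column and $w$ ones in every row. When this matrix is sparse, Gallager's bit flipping algorithm~\cite{Gal} decodes by repeatedly flipping the bits that take part in many unsatisfied checks. Moderate Density Parity Check (MDPC) codes, whose weights are about the square root of the length $n$, are still sparse enough for this algorithm, and are dense enough for the matrix to serve as a private key~\cite{MTSB}.

The key encapsulation mechanisms BIKE~\cite{BIKE} and LEDAcrypt~\cite{LEDA} use quasi-cyclic (QC) codes in this way. An attacker who observes decoding failures can recover the key~\cite{GJS}, so these schemes aim at a Decoding Failure Rate (DFR) of $2^{-128}$ or less. A value of this size can only be established by analysis. The main obstacle is that the errors left by one iteration depend on the matrix that the next iteration uses again.

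For one iteration this obstacle does not arise. Tillich~\cite{Til} derived a guaranteed correction radius from the intersections between columns, and Santini et al.~\cite{SBBC} gave code-specific upper bounds on the DFR. Tillich also treated two iterations, assuming that the counters of the first one are binomial and that its decisions are independent. Sendrier and Vasseur~\cite{SV} modeled a sequential decoder by a Markov chain, which Arpin et al.~\cite{Arp} extended to the error floor of QC codes. Baldelli et al.~\cite{BFMax} modeled a decoder that flips one bit per iteration. In the other direction, Baldi et al.~\cite{Perf} obtained lower bounds for QC codes from maximum likelihood decoding, and classes of weak QC keys were studied in~\cite{Weak,WWW}.

The work closest to ours is that of Annechini, Barenghi and Pelosi~\cite{ABP}. Their Theorem~1 is a closed-form estimate of the DFR of two parallel iterations on a random regular code. It assumes that the checks on a bit are independent, and it treats the decisions on different bits as independent as well. They support the assumption by arguing that two checks on a bit are negatively correlated. This concerns the variance of one counter, whereas a failure depends on the joint tails of several. With Perriello, they later gave an estimate for three iterations on QC codes~\cite{ABPP}. To our knowledge, no estimate for two or more parallel iterations on MDPC codes has been proved to lie within a constant factor of the true DFR.

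\smallskip
\noindent\textbf{Contribution.} We consider a uniformly random $(v,w)$-regular matrix and a uniformly random error of weight $t$, with $v,w,t=\Theta(\sqrt n)$ and $n$ large. The decoder uses a fixed threshold in the first iteration and a fixed threshold in all later ones, subject to~\eqref{eq:thr} below. We give explicit quantities $F_1,F_2,\ldots$, computable in polynomial time, and prove without any independence assumption that the DFR after $L$ iterations satisfies
\[
\DFR_{(2)}=\Theta\Big(\sum_{k\ge1}F_k\Big),\qquad \DFR_{(L)}=\Theta(F_1)\quad\text{uniformly in } 3\le L\le\infty
\]
(Theorems~\ref{thm:two} and~\ref{thm:more}). The term $F_k$ accounts for the failures in which $k$ bits, wrong after the first iteration, together mislead one further bit.

For majority thresholds and odd $v$, we evaluate these formulas asymptotically. The third iteration gains only a constant factor when $tw/n$ tends to a limit below $\lambda_*\approx0.0858$, and a factor exponential in $v$ when the limit is above $\lambda_*$. In the same setting we show that the formula of~\cite[Theorem~1]{ABP}, given exact syndrome statistics as input, exceeds the true DFR by a factor $\exp(\Omega(v))$. This agrees with the conservative error floors seen in the simulations of~\cite{ABP}.

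Finally, we show that the average over regular codes cannot be transferred to QC codes drawn without key rejection. With majority thresholds and any fixed $L\ge2$, the regular average is $v^{-v/2}\exp(O(v))$, while the QC average is at least $v^{-v/4}\exp(-O(v))$.

\section{Preliminaries}
\noindent\textbf{Notation.} Vectors and matrices are in typewriter font, sets are in boldface, and random variables are calligraphic. We write $(v)_\alpha=v(v-1)\cdots(v-\alpha+1)$ and $x_+=\max(x,0)$. The coefficient of $z^\alpha$ in a polynomial $P$ is $[z^\alpha]P$. We put $\Bin(m,x,q)=\binom mxq^x(1-q)^{m-x}$. For a binomial variable $\cX$ with $m$ trials and success probability $q$, we use Hoeffding's bounds~\cite{Hoe}
\[
\EE\,\ee^{\eta(\cX-mq)}\le\ee^{\eta^2m/8},\qquad \Pr(\pm(\cX-mq)\ge x)\le\ee^{-2x^2/m}\qquad(\eta\in\mathbb R,\ x\ge0).
\]

The matrix $\mathtt H$ is uniform among the binary $r\times n$ matrices with column weight $v$ and row weight $w$, where $nv=rw$. Column indices are called \emph{positions}. The support of column $j$ is $\bC_j$, and a row $u$ \emph{involves} $j$ if $u\in\bC_j$. The error $\mathtt e=(e_j)$ has weight $t$ and support $\bE$. The law of $\mathtt H$ is invariant under column permutations, so we may regard $\mathtt e$ as fixed. There are $n_0=n-t$ positions with $e_j=0$ and $n_1=t$ with $e_j=1$.

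The decoder keeps an estimate $\bar{\mathtt e}$ of the error, initially zero. In each iteration it computes, for every $j$, the number $\mathtt{upc}_j$ of rows of $\bC_j$ in which the syndrome $\mathtt H(\mathtt e\oplus\bar{\mathtt e})^{\mathtt T}$ is one. It then flips all the bits $\bar e_j$ whose counter reaches the threshold. The threshold is $b_1$ in the first iteration and $b$ in all later ones. We put
\[
a_1=v+1-b_1,\qquad a=v+1-b,\qquad \theta_0=b_1,\qquad\theta_1=a_1 .
\]
Let $\bD_\ell$ be the set of \emph{discrepancies} after $\ell$ iterations, that is, the support of $\mathtt e\oplus\bar{\mathtt e}$. We define $\DFR_{(L)}=\Pr(\bD_L\ne\emptyset)$. Nothing is flipped once the syndrome is zero, so $\DFR_{(L)}$ is non-increasing in $L$. Its limit is $\DFR_{(\infty)}$.

For a set $\bD$ of positions, let $\cX_j(\bD)$ count the rows of $\bC_j$ that involve an odd number of positions of $\bD\setminus\{j\}$. If $\bD$ is the current set of discrepancies, then $\mathtt{upc}_j$ equals $\cX_j(\bD)$ for $j\notin\bD$, and $v-\cX_j(\bD)$ for $j\in\bD$. Hence, for $\ell\ge1$,
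\begin{equation}\label{eq:rule}
j\in\bD_1\iff\cX_j(\bE)\ge\theta_{e_j},\qquad\quad
j\in\bD_{\ell+1}\iff\cX_j(\bD_\ell)\ge\begin{cases}b&\text{if }j\notin\bD_\ell,\\ a&\text{if }j\in\bD_\ell.\end{cases}
\end{equation}

Put
\[
\lambda=\frac{tw}{n},\qquad p=\frac{1-\ee^{-2\lambda}}2,\qquad \Tail(m,\theta)=\sum_{x=\max(\theta,0)}^m\Bin(m,x,p).
\]
Throughout the paper $\delta>0$ is fixed, $n$ is sufficiently large in terms of $\delta$, and
\begin{gather}
\delta\sqrt n\le v\le w\le\sqrt n/\delta,\qquad \delta\sqrt n\le t\le\sqrt n/\delta,\label{eq:reg}\\
b_1,\,b\ge\frac{v+1}2,\qquad a_1\ge(p+\delta)v,\qquad a\ge\delta v.\label{eq:thr}
\end{gather}
Thus $w,t=\Theta(v)$ and $n,r=\Theta(v^2)$, and $p$ is bounded away from $0$ and $1/2$. Also $a_1\le b_1$ and $a\le b$. The condition on $a_1$ says that the first threshold lies below the typical counter of an erroneous bit. By \emph{majority thresholds} we mean that $v$ is odd and $b_1=b=(v+1)/2$. They satisfy~\eqref{eq:thr} for any family with $v,w,t=\Theta(\sqrt n)$, once $\delta$ is small enough. Implied constants depend only on $\delta$ and on any parameter declared to be fixed.

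\section{Decoding Failure Rate Analysis}
We first bound the fluctuations of the syndrome weight (Section~\ref{sec:syn}). From this we deduce that the joint law of all the checks on a bounded number of positions is, point by point, within a constant factor of a product law (Section~\ref{sec:dep}). This statement takes the place of the independence assumption. We then apply it to the first iteration, to the second, and to the later ones.

The ensemble enters through the following lemma. It is proved in Appendix~\ref{app:switch} by McKay's switching method~\cite{McK}; see~\cite{LMT} for general estimates of this kind.

\begin{lemma}\label{lem:col}
There are constants $\kappa,C\ge1$ with the following property. Condition on $\ell\le t+v$ columns of $\mathtt H$, let $f_u$ be the number of them that contain row $u$, and let $j$ be another column. Then:
\begin{enumerate}
\item[(i)] $\Pr(u\in\bC_j)=(w-f_u)/(n-\ell)$ for every row $u$;
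\item[(ii)] $\Pr(\bT\subseteq\bC_j)\le\kappa\,(v)_\alpha\,r^{-\alpha}$ for every set $\bT$ of $\alpha\le v$ rows;
\item[(iii)] $\Pr(\bC_j=\bT)\ge\kappa^{-1}v!\,r^{-v}\prod_{u\in\bT}\big(1-\frac{f_u+C}{w}\big)_+$ for every set $\bT$ of $v$ rows.
\end{enumerate}
\end{lemma}

\subsection{Syndrome Weight Distribution}\label{sec:syn}
Let $\cW_\ell$ be the weight of the sum of $\ell$ given columns. As in~\cite{ABP}, we add the columns one at a time.

\begin{proposition}\label{prop:syn}
Let $k\ge1$, $\max(0,t-k)\le\ell\le t$ and $x\ge0$. Then
\[
\EE\exp\big(xv\,|\cW_\ell/r-p|\big)\le2\exp\big(O(xk+x^2)\big).
\]
\end{proposition}
\begin{proof}
Number the columns $1,\ldots,\ell$ and condition on the first $i<\ell$. Let $\mathbf U$ be the support of their sum, $q=\cW_i/r$, and $\cY_{i+1}=|\bC_{i+1}\cap\mathbf U|-vq$. By Lemma~\ref{lem:col}(i) and $v/r=w/n$,
\[
\EE\,\cY_{i+1}=\frac{ivq-\sum_{u\in\mathbf U}f_u}{n-i}=O(1),
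\]
since both terms of the numerator lie in $[0,tv]$. By Lemma~\ref{lem:col}(ii),
\[
\Pr(|\bC_{i+1}\cap\mathbf U|=m)\le\kappa\,v!\,r^{-v}\binom{qr}{m}\binom{r-qr}{v-m}\le\kappa\,\Bin(v,m,q).
\]
We apply this bound to the non-negative function $\ee^{\eta\cY_{i+1}}-1-\eta\cY_{i+1}$. For every real $\eta$ we obtain
\[
\EE\,\ee^{\eta\cY_{i+1}}\le1+O(|\eta|)+\kappa\big(\ee^{\eta^2v/8}-1\big)\le\exp\big(O(|\eta|)+\kappa\eta^2v/8\big).
\]

Put $\rho=1-2v/r$ and $p_i=(1-\rho^i)/2$. We have $\cW_{i+1}=\rho\cW_i+v-2\cY_{i+1}$ and $rp_{i+1}=\rho rp_i+v$, so
\[
\cW_\ell-rp_\ell=-2\sum_{i=1}^\ell\rho^{\ell-i}\cY_i .
\]
Successive conditioning gives $\EE\exp(\eta(\cW_\ell-rp_\ell))\le\exp(O(|\eta|v+\eta^2v^2))$. To finish, take $\eta=\pm xv/r$ and note that $|p_\ell-p|\le kv/r+O(tv^2/r^2)=O(k/v)$.
\end{proof}

\subsection{On the Dependence between Parity-checks}\label{sec:dep}
A failure after the first iteration involves columns that share many rows. We therefore need to prescribe the shared rows and the parities of the checks together.

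Let $\bS$ be a set of $k$ positions. A \emph{pattern} on $\bS$ is a list $\bA_1,\ldots,\bA_N$ of non-empty subsets of $\bS$ in which every position of $\bS$ occurs exactly $v$ times. In particular $N\le kv$. An \emph{embedding} of the pattern is a tuple of rows $(u_1,\ldots,u_N)$ such that
\[
\bC_i=\{u_s: i\in\bA_s\}\qquad\text{for all }i\in\bS .
\]
It is \emph{proper} if the rows $u_s$ are all distinct. Its \emph{outcome} is the vector $\mathtt x\in\{0,1\}^N$ in which $x_s$ is the parity of the number of positions of $\bE\setminus\bA_s$ involved in $u_s$. For any embedding, proper or not, the outcome determines the first iteration on $\bS$, because
\begin{equation}\label{eq:outcome}
\cX_i(\bE)=\sum_{s:\,i\in\bA_s}\Big(x_s\oplus\bigoplus_{i'\in\bA_s\setminus\{i\}}e_{i'}\Big)\qquad(i\in\bS).
\end{equation}
Put $\pi(1)=p$, $\pi(0)=1-p$ and $\pi(\mathtt x)=\prod_s\pi(x_s)$.

\begin{proposition}\label{prop:cmp}
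Consider a pattern on $k$ positions, $1\le k\le v$, and a vector $\mathtt x\in\{0,1\}^N$. Let $\cZ(\mathtt x)$ count the embeddings with outcome $\mathtt x$, and let $\cZ^*(\mathtt x)$ count the proper ones. Then
\[
\EE\,\cZ(\mathtt x)\le\ee^{O(k^2)}\,(v!)^k\,r^{N-kv}\,\pi(\mathtt x).
\]
If $k$ is fixed, then also $\EE\,\cZ^*(\mathtt x)=\Omega\big((v!)^k\,r^{N-kv}\,\pi(\mathtt x)\big)$. Both bounds are uniform in the pattern and in $\mathtt x$.
\end{proposition}
\begin{proof}
Condition on the columns in $\bE\setminus\bS$. Let $f_u$ be the number of them that contain row $u$, let $\sigma(u)=f_u\bmod2$, and let $q$ be the fraction of rows with $\sigma(u)=1$. If a row $u_s$ occurs only once in an embedding, then the positions of $\bS$ that it involves are exactly those of $\bA_s$. The $s$-th bit of the outcome is then $\sigma(u_s)$.

\emph{Upper bound.} By Lemma~\ref{lem:col}(ii), applied $k$ times, a given tuple is an embedding with probability at most $(\kappa v!\,r^{-v})^k$. The conditional mean of $\cZ(\mathtt x)$ is thus at most $\kappa^k(v!)^kr^{N-kv}P$. Here $P$ is the probability that $N$ independent uniform rows satisfy $\sigma(u_s)=x_s$ at every index $s$ whose row occurs only once.

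We split this event according to the partition $\Pi$ of $\{1,\ldots,N\}$ into classes of equal rows, and drop the requirement that different classes have different rows. A class $\{s\}$ contributes a factor at most $\pi(x_s)(1+|q-p|/p)$. A class of size $m\ge2$ contributes $r^{1-m}$. This is at most $(rp^2)^{1-m}$ times the product of the $\pi(x_s)$ over the class, since that product is at least $p^m\ge p^{2(m-1)}$. A partition is determined by mapping each index that is not the least of its class to the least one. Hence $\sum_\Pi y^{N-|\Pi|}\le(1+Ny)^N$ for $y>0$, and
\[
P\le\pi(\mathtt x)\exp\Big(\frac{N|q-p|}{p}+\frac{N^2}{rp^2}\Big).
\]
As $N\le kv$, Proposition~\ref{prop:syn} with $x=k/p$ gives $\EE P\le\ee^{O(k^2)}\pi(\mathtt x)$.

\emph{Lower bound.} Take distinct rows $u_s$ with $\sigma(u_s)=x_s$ for all $s$. We apply Lemma~\ref{lem:col}(iii) $k$ times, and use $(1-y)_+^m\ge(1-ky)_+$ for $y\ge0$ and $1\le m\le k$. The tuple is a proper embedding with outcome $\mathtt x$ with probability at least
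\[
\kappa^{-k}(v!)^kr^{-kv}\prod_{s=1}^N\Big(1-\frac{k(f_{u_s}+k+C)}{w}\Big)_+ .
\]
We sum over the rows one at a time. Since $\sum_uf_u\le tv$, whatever $u_1,\ldots,u_{s-1}$ are, the sum of the $s$-th factor over the admissible $u_s$ is at least
\[
r\big(\pi(x_s)-|q-p|\big)-N-\frac{k\,(tv+r(k+C))}{w}=r\big(\pi(x_s)-|q-p|-O(1/v)\big).
\]
By Proposition~\ref{prop:syn} with $x=1$ and Markov's inequality, $|q-p|=O(1/v)$ with probability at least $1/2$. In that case the product of the $N$ sums is at least $r^N\pi(\mathtt x)(1-O(1/v))^{kv}=\Omega(r^N\pi(\mathtt x))$.
\end{proof}

\subsection{First Iteration of the Bit Flipping Decoder}
Put $\mu=n_0\Tail(v,\theta_0)+n_1\Tail(v,\theta_1)$. By~\eqref{eq:thr} and Hoeffding's bound, $\mu\le n\ee^{-2\delta^2v}$.

\begin{proposition}\label{prop:first}
For $1\le k\le v$ we have $\EE\binom{|\bD_1|}{k}\le\ee^{O(k^2)}\mu^k/k!$. Moreover, $\DFR_{(1)}=\Theta(\mu)$.
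\end{proposition}
\begin{proof}
On a set $\bS$ of $k$ positions, take the pattern made of $v$ copies of each singleton. It has exactly $(v!)^k$ embeddings in every matrix. Proposition~\ref{prop:cmp} and~\eqref{eq:outcome} give
\[
\Pr(\bS\subseteq\bD_1)\le\ee^{O(k^2)}\prod_{i\in\bS}\Tail(v,\theta_{e_i}).
\]
Summing over $\bS$ proves the first claim. For $k=1$ the lower bound of Proposition~\ref{prop:cmp} gives $\EE|\bD_1|=\Theta(\mu)$. Finally, $\DFR_{(1)}$ lies between $\EE|\bD_1|-\EE\binom{|\bD_1|}2$ and $\EE|\bD_1|$.
\end{proof}

Following the plan of~\cite{Til}, we combine the fact that $\bD_1$ is small with a bound on the overlaps between columns. We measure overlaps by expansion, as in~\cite{SS}. For a set $\bS$ of positions, let $m_u$ be the number of its elements involved in row $u$. The \emph{excess} of $\bS$ is
\[
v|\bS|-\Big|\bigcup_{i\in\bS}\bC_i\Big|=\sum_u(m_u-1)_+ .
\]
We call $i\in\bS$ \emph{covered in} $\bS$ if at least $a$ rows of $\bC_i$ involve another position of $\bS$. Put $K=\lceil\ln^2v\rceil$. Let $\good$ be the event that $|\bD_1|<K$ and that every set of at most $K+2$ positions has excess less than $3a/2$.

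\begin{proposition}\label{prop:good}
We have $\Pr(\neg\good)\le v^{-4a/3}$. On $\good$, a set of at most $K+2$ positions has at most two covered elements, and $|\bD_2|\le2$.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:first} gives $\Pr(|\bD_1|\ge K)\le\exp(-\Omega(v\ln^2v))$. Now take $k\le K+2$ positions and list the rows of each of their columns in random order. By Lemma~\ref{lem:col}(ii), each list of $kv$ rows has probability at most $\kappa^kr^{-kv}$. The excess is the number of entries that repeat an earlier one. It therefore reaches $m=\lceil3a/2\rceil$ with probability at most
\[
\kappa^k\binom{kv}{m}\Big(\frac{kv}{r}\Big)^m\le\kappa^k\big(O(K^2/v)\big)^m=v^{-(3/2-o(1))a}.
\]
There are $\exp(O(\ln^3v))$ sets to consider, and $a\ge\delta v$. The first claim follows.

A row with $m_u\ge2$ contributes at least $m_u/2$ to the excess. Three covered elements would thus give an excess of at least $3a/2$. If $\bD_2$ had three elements, then by~\eqref{eq:rule} they would all be covered in the set obtained by adding them to $\bD_1$.
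\end{proof}

\subsection{Second Iteration of the Bit Flipping Decoder}
We count the configurations that leave a discrepancy after the second iteration. A \emph{star} consists of a position $j$, its \emph{center}, a non-empty set $\bK\subseteq\bD_1\setminus\{j\}$ of \emph{leaves}, and pairwise disjoint non-empty sets $\bT_i\subseteq\bC_i\cap\bC_j$ for $i\in\bK$. It is labeled with one of two types, which constrains $\tau=\sum_i|\bT_i|$:
\begin{itemize}
\item a star of type I has $\tau=b$;
\item a star of type II has $\tau=a$ and $j\in\bD_1$.
\end{itemize}
By~\eqref{eq:rule}, every $j\in\bD_2$ is the center of a star. Indeed, choose $b$ of the rows counted by $\cX_j(\bD_1)$ if $j\notin\bD_1$, and $a$ of them otherwise. Then assign each chosen row to a position of $\bD_1\setminus\{j\}$ that it involves.

A star is \emph{proper} if $\bC_i\cap\bC_j=\bT_i$ for every leaf $i$, and the columns of the leaves have disjoint supports. It is \emph{isolated} if it is proper and $\bD_1\setminus\{j\}=\bK$.

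The contribution of one leaf to a star with $e_j=c$ is described by the polynomial
\begin{equation}\label{eq:A}
A_c(z,y)=\sum_{d\in\{0,1\}}n_d\sum_{\alpha=1}^v\sum_{x=0}^\alpha\binom v\alpha\Bin(\alpha,x,p)\,\Tail\big(v-\alpha,\theta_d-x^{(c)}\big)\,z^\alpha y^{x^{(d)}},
\end{equation}
where $x^{(0)}=x$ and $x^{(1)}=\alpha-x$. For $k\ge1$ we define
\begin{equation}\label{eq:F}
F_k=\frac1{k!}\sum_{c\in\{0,1\}}n_c\left(\frac{(v)_b}{r^b}\,[z^b]A_c(z,1)^k+\frac{(v)_a}{r^a}\sum_{g=0}^a\Tail(v-a,\theta_c-g)\,[z^ay^g]A_c(z,y)^k\right).
\end{equation}
We have $F_k=0$ for $k>b$. All the $F_k$ can be computed with $O(v)$ products of bivariate polynomials truncated at degree $v$.

\begin{proposition}\label{prop:stars}
For $1\le k<K$, the expected number of stars with $k$ leaves is at most $\ee^{O(k^2)}F_k$. For fixed $k$, the expected number of isolated stars with $k$ leaves is $\Omega(F_k)$.
\end{proposition}
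\begin{proof}
Fix the type, the center $j$, the set $\bK$ and the sizes $\alpha_i=|\bT_i|$. Consider the pattern with $v-\tau$ copies of $\{j\}$ and, for each $i\in\bK$, with $\alpha_i$ copies of $\{i,j\}$ and $v-\alpha_i$ copies of $\{i\}$. Its length is $N=(k+1)v-\tau$. Each choice of the sets $\bT_i$ corresponds to exactly $(v-\tau)!\prod_i\alpha_i!\,(v-\alpha_i)!$ embeddings, and proper stars correspond to proper embeddings. By~\eqref{eq:outcome}, the required memberships in $\bD_1$ are a condition on the outcome. Let $P$ be the probability of this condition under $\pi$. By Proposition~\ref{prop:cmp}, the expected number of stars with these data is at most $\ee^{O(k^2)}$ times
\begin{equation}\label{eq:weight}
\frac{(v)_\tau}{r^\tau}\,P\prod_{i\in\bK}\binom v{\alpha_i}.
\end{equation}
For fixed $k$, the expected number of proper ones is at least a constant times~\eqref{eq:weight}.

To compute $P$, let $e_j=c$ and consider a leaf $i$ with $e_i=d$. Suppose that $x$ of the $\alpha_i$ outcome bits on the copies of $\{i,j\}$ are one. By~\eqref{eq:outcome}, these bits add $x^{(c)}$ to $\cX_i(\bE)$ and $x^{(d)}$ to $\cX_j(\bE)$. The other bits of the leaf then put it in $\bD_1$ with probability $\Tail(v-\alpha_i,\theta_d-x^{(c)})$. Different leaves use different bits. If the leaves add $g$ in total to $\cX_j(\bE)$, the condition $j\in\bD_1$ of type II has probability $\Tail(v-a,\theta_c-g)$.

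Now sum~\eqref{eq:weight} over the types, the sizes, the center and the ordered lists of leaves, and divide by $k!$. The number of choices of distinct positions with error bits $c,d_1,\ldots,d_k$ is at most $n_c\prod_in_{d_i}$. For fixed $k$ it is $1-o(1)$ times this product. With the product in its place, the sum is exactly~\eqref{eq:F}. This proves the first claim, and shows that the expected number of proper stars is $\Omega(F_k)$.

A proper star that is not isolated comes with a position $h\in\bD_1$ outside $\bK\cup\{j\}$. Add $v$ copies of $\{h\}$ to the pattern and apply the upper bound again. After summing over $h$, the expected number of such stars is $O(\mu F_k)=o(F_k)$.
\end{proof}

The factor $\ee^{O(k^2)}$ is harmless, because only boundedly many terms matter.

\begin{proposition}\label{prop:tail}
There is a constant $k_0$ such that $F_k\le\ee^{-\delta^2kv/4}F_1$ for all $k>k_0$. Both $F_1$ and $\sum_kF_k$ lie between $v^{-a}\ee^{-O(v)}$ and $v^{-a}\ee^{O(v)}$.
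\end{proposition}
\begin{proof}
Put $B=(v)_ar^{-a}$. As $(a/\ee)^a\le(v)_a\le v^a$ and $a\ge\delta v$, we have $|\ln(Bv^a)|=O(v)$. The term of type II with $c=d=0$ and all outcome bits equal to one gives $F_1\ge Bp^{2v}$.

For an upper bound we use~\eqref{eq:weight}. At most $2/\delta$ leaves have $\alpha_i>\delta v/2$. Each other leaf needs at least $(p+\delta/2)v$ ones on its copies of $\{i\}$, which has probability at most $\ee^{-\delta^2v/2}$. Hence $P\le\exp(\delta v-\delta^2kv/2)$. The sum of $\prod_i\binom v{\alpha_i}$ over the sizes is at most $\binom{kv}\tau\le(\ee k)^v$, and $(v)_br^{-b}\le B$. Therefore
\[
F_k\le2B\,n^{k+1}(\ee k)^v\exp(\delta v-\delta^2kv/2).
\]
For large $n$, we have $2n^{k+1}\le\ee^{\delta^2kv/8}$ for all $k\ge1$. Choose $k_0$ so that $\ee^{1+\delta}kp^{-2}\le\ee^{\delta^2k/8}$ for $k>k_0$. Both claims follow.
\end{proof}

Propositions~\ref{prop:good} and~\ref{prop:tail} give
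\begin{equation}\label{eq:negl}
n\Pr(\neg\good)=o(F_1).
\end{equation}
We can now determine the two-iteration DFR.

\begin{theorem}[Decoding Failure Rate after two iterations]\label{thm:two}
Let $\mathtt H$ be a uniformly random $(v,w)$-regular matrix. Under~\eqref{eq:reg} and~\eqref{eq:thr}, for large $n$,
\[
\DFR_{(2)}=\Theta\Big(\sum_{k=1}^bF_k\Big),
\]
where $F_k$ is given by~\eqref{eq:F} and the implied constants depend only on $\delta$.
\end{theorem}
\begin{proof}
On $\good$, a failure yields a star with fewer than $K$ leaves. Since $K=o(v)$, Propositions~\ref{prop:stars} and~\ref{prop:tail} and~\eqref{eq:negl} give
\[
\DFR_{(2)}\le\Pr(\neg\good)+\sum_{k<K}\ee^{O(k^2)}F_k=O\Big(\sum_{k\le k_0}F_k\Big).
\]

Conversely, let $\mathcal I$ count the isolated stars. The center $j$ of such a star has $\cX_j(\bD_1)=\tau$, so $j\in\bD_2$ by~\eqref{eq:rule}. An isolated star is determined by its center and its type. Thus $\mathcal I\le2|\bD_2|$, which is at most $4$ on $\good$ and at most $2n$ always. By Proposition~\ref{prop:stars},
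\[
4\,\DFR_{(2)}+2n\Pr(\neg\good)\ge\EE\,\mathcal I=\Omega\Big(\sum_{k\le k_0}F_k\Big).
\]
The second term on the left is $o(F_1)$ by~\eqref{eq:negl}, and $\sum_{k>k_0}F_k=o(F_1)$ by Proposition~\ref{prop:tail}.
\end{proof}

\subsection{Further Iterations of the Bit Flipping Decoder}
On $\good$, a failure can outlast the third iteration only if there is a star with a single leaf. An isolated star of this kind is never corrected.

\begin{theorem}[Decoding Failure Rate after three or more iterations]\label{thm:more}
Under the hypotheses of Theorem~\ref{thm:two},
\[
\DFR_{(L)}=\Theta(F_1)\qquad\text{for all }3\le L\le\infty,
\]
with implied constants that depend only on $\delta$.
\end{theorem}
\begin{proof}
By monotonicity, it suffices to bound $\DFR_{(3)}$ from above and $\DFR_{(\infty)}$ from below.

Suppose that $\good$ holds and $j\in\bD_3$. The set $\bS=\bD_1\cup\bD_2\cup\{j\}$ has at most $K+2$ elements. By~\eqref{eq:rule}, every element of $\bD_2\cup\{j\}$ is covered in $\bS$, and $\bD_2\setminus\{j\}$ is not empty. Proposition~\ref{prop:good} then gives $\bD_2\setminus\{j\}=\{i\}$ for some $i$, so
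\[
|\bC_i\cap\bC_j|=\cX_j(\bD_2)\ge a .
\]
Since $i\in\bD_2$, at least $a$ rows of $\bC_i$ involve a position of $\bD_1\setminus\{i\}$. If $j$ were not in $\bD_1$, those positions would differ from $j$. The excess of $\bS$ would then be at least $\sum_{u\in\bC_i}(m_u-1)\ge2a$, contrary to $\good$. So $j\in\bD_1$.

If $j\notin\bD_2$, then $|\bC_i\cap\bC_j|\ge b$ by~\eqref{eq:rule}, and there is a star of type I with center $i$ and single leaf $j$. If $j\in\bD_2$, the preceding argument with $i$ and $j$ exchanged gives $i\in\bD_1$, and there is such a star of type II. By Proposition~\ref{prop:stars} and~\eqref{eq:negl}, $\DFR_{(3)}=O(F_1)$.

Now suppose that $\good$ holds and there is an isolated star with center $j$ and single leaf $i$. Then $i\in\bD_1\subseteq\{i,j\}$ and $|\bC_i\cap\bC_j|=\tau\ge a$. No third position $h$ is covered in $\{h,i,j\}$, because $i$ and $j$ are. By~\eqref{eq:rule} and induction, $\bD_\ell\subseteq\{i,j\}$ for all $\ell\ge1$. For type I we have $\tau=b$, so whenever one of $i,j$ is in $\bD_\ell$, the other is in $\bD_{\ell+1}$. For type II both are in $\bD_1$, and both remain discrepancies. In either case no $\bD_\ell$ is empty.

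As before, the number of these stars is at most $4$ on $\good$ and at most $2n$ always. Hence $4\,\DFR_{(\infty)}+2n\Pr(\neg\good)=\Omega(F_1)$, and~\eqref{eq:negl} completes the proof.
\end{proof}

\section{Explicit Evaluation and Comparisons}
We now evaluate the formulas for majority thresholds, compare them with the estimate of~\cite{ABP}, and examine whether they carry over to QC codes.

\subsection{Evaluating the DFR for Majority Thresholds}
Put $\gamma=4p(1-p)=1-\ee^{-4\lambda}$ and
\[
Q(z)=4z+\gamma(1-z)^2,\qquad\Gamma_k=\min_{z>0}\frac{Q(z)^k}{z},\qquad\widetilde\Gamma_k=2\ee k(2-\gamma)\gamma^{k-1}.
\]
Clearly $\Gamma_1=4$. With $\beta=2(2-\gamma)/\gamma\ge2$, we have $Q(z)=\gamma(1+\beta z+z^2)<\gamma\ee^{\beta z}$ for $z>0$. Taking $z=1/(k\beta)$ gives
\begin{equation}\label{eq:gap}
\Gamma_k<\widetilde\Gamma_k\qquad(k\ge1).
\end{equation}

\begin{proposition}\label{prop:maj}
Under~\eqref{eq:reg} and~\eqref{eq:thr}, with majority thresholds,
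\[
\DFR_{(2)}=\Theta\left(\frac{(v)_b}{r^b}\Big(v^{5/2}2^v+\sum_{k\ge2}v^{(3k+1)/2}\,\Gamma_k^{v/2}\Big)\right),\qquad
\DFR_{(L)}=\Theta\left(\frac{(v)_b}{r^b}\,v^{5/2}2^v\right)\quad(L\ge3).
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:gap}, $\Gamma_k\le\gamma^{k/2}$ for all $k$ beyond some constant, and those terms of the displayed series sum to $o(1)$. In view of Proposition~\ref{prop:tail}, it suffices to estimate $F_k$ for fixed $k$. Since $a=b=\theta_0=\theta_1$, the type II term of~\eqref{eq:F} is at most the type I term. We therefore have to estimate $n_c[z^b]A_c(z,1)^k$.

Let $c=1$ and $k=1$. This quantity is $tn\binom vb$ times the probability that the sum of two independent binomials, with parameters $(b,1-p)$ and $(b-1,p)$, reaches $b$. The sum has mean $b-p$, so the probability tends to $1/2$ by the central limit theorem. The result is $\Theta(v^{5/2}2^v)$.

Let $c=1$ and $k\ge2$. Put $\varphi=p+(1-p)z$ and $\psi=1-p+pz$, so that $4\varphi\psi=Q(z)$. Apart from its constant term, $A_1(z,1)/n$ equals
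\begin{equation}\label{eq:series}
\sum_{m=b}^v\binom vm\varphi^m\psi^{v-m}.
\end{equation}
The minimizer $z_k$ of $Q(z)^k/z$ solves $k(q_1+q_2)=1$, where $q_1=(1-p)z/\varphi$ and $q_2=pz/\psi$. The left side increases with $z$, from $0$ at $z=0$ to $k$ at $z=1$. So $z_k$ lies in $(0,1)$ and is bounded away from both ends. At $z=z_k$, the ratio $\varphi/\psi$ is less than $1$ and bounded away from it. Hence~\eqref{eq:series} and its first term are both $\Theta(v^{-1/2}Q(z_k)^{v/2})$ there.

Expand the $k$-th power of~\eqref{eq:series}. The coefficient of $z^b$ in $\varphi^m\psi^{kv-m}$ is the value of $z^{-b}\varphi^m\psi^{kv-m}$ at $z_k$, multiplied by a probability. It is the probability that two independent binomials with parameters $(m,q_1)$ and $(kv-m,q_2)$ sum to $b$. By the local limit theorem for binomials, it is $O(v^{-1/2})$ for all $m\ge kb$. It is $\Theta(v^{-1/2})$ for $m=kb$, where the mean is $b-O(1)$. Deleting the constant term of~\eqref{eq:series} can only lower the coefficient, and for $m=kb$ it removes an event of probability $\ee^{-\Omega(v)}$. Thus
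\[
n_1[z^b]A_1(z,1)^k=\Theta\big(tn^kv^{-(k+1)/2}\Gamma_k^{v/2}\big)=\Theta\big(v^{(3k+1)/2}\Gamma_k^{v/2}\big).
\]

Finally let $c=0$. Since $\Tail(v,b)\le\gamma^{v/2}$, for $z>0$ we have
\[
A_0(z,1)\le n\gamma^{v/2}(1+z)^v=n\big(Q(z)-4(1-\gamma)z\big)^{v/2}.
\]
Evaluating at $z_k$, with $z_1=1$, shows that this term is exponentially smaller than the one with $c=1$. Theorems~\ref{thm:two} and~\ref{thm:more} now give the result.
\end{proof}

This tells us when a third iteration is useful. Define
\[
\gamma_*=\max_{0\le z\le1/4}\frac{2\sqrt z-4z}{(1-z)^2}\approx0.2904,\qquad\lambda_*=-\tfrac14\ln(1-\gamma_*)\approx0.0858 .
\]

\begin{corollary}
In the setting of Proposition~\ref{prop:maj}, let $tw/n$ tend to a fixed limit. The ratio $\DFR_{(2)}/\DFR_{(3)}$ is bounded if the limit is below $\lambda_*$, and is $\exp(\Theta(v))$ if the limit is above $\lambda_*$.
\end{corollary}
\begin{proof}
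If $\gamma<\gamma_*$, some $z\in(0,1/4)$ has $Q(z)<2\sqrt z<1$. Then $\Gamma_k\le Q(z)^2/z<4$ for all $k\ge2$. If $\gamma>\gamma_*$, then $Q(z)>2\sqrt z$ for all $z>0$, so $\Gamma_2>4$. Apply Proposition~\ref{prop:maj}, in which only boundedly many terms matter.
\end{proof}

\subsection{Comparison with the Estimate Based on Independence}
The formula of~\cite[Theorem~1]{ABP} takes as input the joint law of the syndrome weight $\cW_t$ and of the number $\mathcal F_t$ of errors in a check. Let $M$ be its value when this input is the exact law in our ensemble. We do not analyze the Markov chains by which that law is computed in~\cite{ABP}.

\begin{proposition}\label{prop:model}
In the setting of Proposition~\ref{prop:maj}, $M\ge(v)_b\,r^{-b}\,\widetilde\Gamma_k^{v/2}\,\ee^{-o(v)}$ for every fixed $k\ge1$. Consequently $M\ge\ee^{\Omega(v)}\,\DFR_{(2)}$.
\end{proposition}
\begin{proof}
We use the notation of~\cite[Section~III and Appendix~B]{ABP}. The quantities $p_{\mathtt{unsat}|0}$ and $p_{\mathtt{unsat}|1}$ are the means of $\mathtt{upc}_j/v$ given $\cW_t=y$, for $e_j=0$ and $e_j=1$. By Proposition~\ref{prop:cmp} for one position, $\cX_j(\bE)/v-p$ tends to zero in probability. By Lemma~\ref{lem:col}(i), a check on a given error contains $O(1)$ errors on average. Markov's inequality thus gives a set of weights $y$, of probability $1-o(1)$, on which
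\[
p_{\mathtt{unsat}|0}=p+o(1),\qquad p_{\mathtt{unsat}|1}=1-p+o(1),
\]
and on which such a check contains $f\le\sqrt v$ errors with conditional probability $1-o(1)$. Fix such a $y$.

We keep only the term $\epsilon_{01}=k$, $\epsilon_{11}=0$ of the formula, in which the first iteration flips all the errors and $k$ correct bits. Since $p_{\mathtt{flip}|0}=\gamma^{v/2}\ee^{o(v)}$ and $p_{\mathtt{flip}|1}=1-\ee^{-\Omega(v)}$, this term has weight $\gamma^{kv/2}\ee^{o(v)}$. The failure probability assigned to it is at least $p_{\mathtt{flip}|10}(k,0)$, the modeled probability that a given corrected error is flipped back.

A binomial with parameters $(v,p+o(1))$, conditioned to reach $b$, has mean $(1/2+o(1))v$. By Bayes' rule,
\[
\frac{p_{\mathtt{flip}|0,\mathtt{OneEqUnsat}}}{p_{\mathtt{flip}|0}}=\frac{1+o(1)}{2p},\qquad
\frac{p_{\mathtt{flip}|0,\mathtt{OneEqSat}}}{p_{\mathtt{flip}|0}}=\frac{1+o(1)}{2(1-p)}.
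\]
Let $f\le\sqrt v$. In the sums defining $\chi_{\updownarrow\mathtt{odd}}(f,k)$, the term $\ell=1$ divided by the term $\ell=0$ is $(1+o(1))kw/n$ times the first ratio if $f$ is odd, and times the second if $f$ is even. The terms with $\ell\ge2$ are $O(v^{-2})$ times the term $\ell=0$. Also $\chi_{\leftrightarrow\mathtt{odd}}(f,0)=0$. Averaging over $f$ gives
\[
p_{10|\mathtt{StayUnsat}}\ge\frac{(1-o(1))kv}{2pr},\qquad p_{10|\mathtt{BecomeUnsat}}\ge\frac{(1-o(1))kv}{2(1-p)r}.
\]
Replacing these probabilities by their lower bounds can only decrease $p_{\mathtt{flip}|10}$.

The model treats the $v$ checks as independent. Each is unsatisfied after the first iteration with probability
\[
(1-o(1))\,\frac{kv}r\Big(\frac{1-p}{2p}+\frac p{2(1-p)}\Big)=(1-o(1))\,\frac{kv}{r}\cdot\frac{2-\gamma}\gamma .
\]
Given which checks these are, each check was initially unsatisfied with probability at least $1-p-o(1)$, independently. So the requirement that the first counter reach $b$ costs a factor $1-o(1)$. It follows that
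\[
M\ge\gamma^{kv/2}\binom vb\Big(\frac{kv(2-\gamma)}{r\gamma}\Big)^b\ee^{-o(v)}.
\]
As $\binom vbv^b=(v)_b(2\ee)^{v/2}\ee^{o(v)}$, this is the first claim. The ratio $\widetilde\Gamma_k/\Gamma_k$ is continuous in $\gamma$, so by~\eqref{eq:gap} it is bounded away from $1$ for bounded $k$. The second claim now follows from Proposition~\ref{prop:maj}.
\end{proof}

For example, the LEDAcrypt parameters $r=28277$, $v=69$, $t=129$ listed in~\cite{ABP} have $\lambda\approx0.315$. At this value the largest $\Gamma_k$ is $\Gamma_3\approx9.2$, while $\widetilde\Gamma_3\approx10.7$. A third iteration replaces $9.2$ by $4$.

\subsection{Quasi-cyclic Codes}
In~\cite{ABP}, the estimate for regular codes is applied to QC codes. Let $\DFR^{\mathrm{QC}}_{(L)}$ be the DFR when $\mathtt H$ consists of a fixed number $n/r\ge2$ of circulant $r\times r$ blocks. The first columns of the blocks are independent and uniform of weight $v$, no key is rejected, and the error is uniform of weight $t$.

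\begin{theorem}\label{thm:qc}
Under~\eqref{eq:reg} and~\eqref{eq:thr}, for every fixed $L$ and large $n$,
\[
\DFR^{\mathrm{QC}}_{(L)}\ge v^{-v/4}\,\ee^{-O(v)} .
\]
In particular, for majority thresholds and fixed $L\ge2$, we have $\DFR^{\mathrm{QC}}_{(L)}\ge\big(\DFR_{(L)}\big)^{1/2+o(1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:qc}. It uses keys in which one distance is repeated many times, and errors that contain a run. Both are known to hinder decoding~\cite{Weak,Vas}. The exponent is halved because $m$ pairs of consecutive ones make a circulant column share $m$ rows with \emph{each} of its two neighbors. About $v/4$ coincidences therefore cover half of a column, where a regular matrix needs $v/2$.

\section{Concluding Remarks}
We have determined, up to a constant factor, the average DFR of parallel bit flipping on regular codes with $v,w,t=\Theta(\sqrt n)$, for the thresholds in~\eqref{eq:thr} and every number of iterations. The proof replaces the independence assumption by a pointwise comparison with a product law.

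We have not evaluated the constants, so the results neither certify nor refute a concrete parameter set. The floor $F_1$ comes from rare matrices in which two columns share at least $a$ rows, and a typical or filtered code may do much better than the average. Thresholds that depend on the syndrome, and an upper bound matching Theorem~\ref{thm:qc}, are not treated here.

\appendices
\section{Derivation of the Conditional Law of a Column}\label{app:switch}
\begin{proof}[Proof of Lemma~\ref{lem:col}]
The $n-\ell$ remaining columns form a uniform matrix with column weights $v$ and row weights $w-f_u$. They are exchangeable, which proves (i). From now on we work inside this matrix.

Fix a set $\bT$ of $\alpha<v$ rows with $\Pr(\bT\subseteq\bC_j)>0$, and a row $u\notin\bT$. Among the matrices with $\bT\subseteq\bC_j$, let $\mathbf M_1$ contain those with $u\in\bC_j$, and $\mathbf M_0$ the others. A \emph{switching} starts from a matrix of $\mathbf M_1$ and an entry $(u',j')$ equal to one, with $u'\notin\bC_j$ and $u\notin\bC_{j'}$. It clears the entries $(u,j),(u',j')$ and sets $(u',j),(u,j')$. The result lies in $\mathbf M_0$.

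Each of the two conditions on $(u',j')$ excludes at most $vw$ entries. So a matrix of $\mathbf M_1$ admits between $v(n-\ell-2w)$ and $vn$ switchings. A matrix of $\mathbf M_0$ is the result of exactly
\begin{equation}\label{eq:back}
\sum_{u'\in\bC_j\setminus\bT}\big(w-f_u-\mathcal N_{u,u'}\big)
\end{equation}
switchings, where $\mathcal N_{u,u'}$ counts the columns containing both $u$ and $u'$. This number is at most $(v-\alpha)w$. Double counting gives
\begin{equation}\label{eq:step}
\Pr(u\in\bC_j\mid\bT\subseteq\bC_j)\le\frac{(v-\alpha)w}{v(n-\ell-2w)}=\frac{v-\alpha}r\big(1+O(1/v)\big).
\end{equation}
Multiplying at most $v$ such bounds proves (ii). The argument is equally valid with $\ell+1$ conditioned columns.

To prove (iii), condition also on a value of $\bC_j$ that does not contain $u$. By (ii), the conditional mean of $\mathcal N_{u,u'}$ is at most $n\kappa v^2/r^2\le C$, for a constant $C$. The average of~\eqref{eq:back} over $\mathbf M_0$ is therefore at least $(v-\alpha)(w-f_u-C)_+$. Since $vn=rw$,
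\[
\frac{|\mathbf M_1|}{|\mathbf M_0|}\ge\frac{v-\alpha}r\Big(1-\frac{f_u+C}w\Big)_+ .
\]
By~\eqref{eq:step}, $|\mathbf M_0|/(|\mathbf M_0|+|\mathbf M_1|)=1-O(1/v)$. Hence $\Pr(u\in\bC_j\mid\bT\subseteq\bC_j)$ is at least $1-O(1/v)$ times the right side above. If a factor in (iii) vanishes there is nothing to prove. Otherwise we multiply these bounds over the $v$ rows of the prescribed support, and enlarge $\kappa$ if necessary.
\end{proof}

\section{Derivation of the Lower Bound for Quasi-cyclic Codes}\label{app:qc}
\begin{proof}[Proof of Theorem~\ref{thm:qc}]
Put $g=n/r$ and $m=\lceil v/4+v^{0.9}\rceil$. Two positions are \emph{neighbors} if they are cyclically consecutive in the first block.

\emph{Keys.} Draw $w-m$ independent uniform \emph{seeds} $x_1,x_2,\ldots$ in $\mathbb Z_r$. Give the first column of the first block the support
\[
\{x_1,x_1+1,\ldots,x_m,x_m+1,\ x_{m+1},\ldots,x_{v-m}\},
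\]
and use $v$ further seeds for the first column of each other block. The seeds are at pairwise cyclic distance at least $3$ with probability at least $(1-5w/r)^w=\Omega(1)$. For a given $d\in\mathbb Z_r$, each seed differs by $\pm d$ from an earlier one with conditional probability at most $2w/r$. So $K$ or more seeds do so with probability at most $(2w^2/r)^K/K!=o(1/r)$. With probability $\Omega(1)$, therefore, the seeds are at distance at least $3$ and every difference occurs $O(K)$ times. We call the resulting keys \emph{weak}.

A weak key arises from at most $m!\,(v-2m)!\,(v!)^{g-1}$ such sequences of seeds, and there are at most $(r^v/v!)^g$ keys. A uniform key is thus weak with probability
\[
\Omega\Big(\frac{v!}{m!\,(v-2m)!\,r^m}\Big)\ge\Omega\big((m/r)^m\big)\ge v^{-v/4}\ee^{-O(v)} .
\]
Fix a weak key. A row common to two columns comes either from one seed or from two distinct seeds. The first case occurs only for neighbors, and gives $m$ rows. In the second case the difference of the seeds takes one of three values, which gives $O(K)$ rows. So neighbors share $m+O(K)$ rows, and all other pairs of columns share $O(K)$ rows.

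\emph{Errors.} Let $\bR$ be a fixed run of $2L+1$ consecutive positions in the first block. We have $\Pr(\bR\subseteq\bE)\ge v^{-O(1)}$. Draw the other $t-2L-1$ errors independently and uniformly among all positions. Call the draw \emph{spread} if they are distinct, and those in the first block are at distance at least $3$ from each other and from $\bR$. This has probability at least $(1-5t/n)^t=\Omega(1)$. Each support obtained from a spread draw is at least as likely under the uniform law conditioned on $\bR\subseteq\bE$ as it is here.

Fix a position $j$, and split $\bC_j$ into at most four parts according to which neighbors of $j$ a row involves. In each part, count the rows that involve an odd number of the draws, disregarding draws equal to $j$ or to a neighbor of $j$. A row is counted with probability
\[
\tfrac12\Big(1-\big(1-2(w-O(1))/n\big)^{t-2L-1}\Big)=p+O(1/v).
\]
Changing one draw changes the count by $O(K)$. By the bounded differences inequality~\cite{McD}, the count deviates from its mean by more than $v^{0.8}$ with probability at most $2\exp(-\Omega(v^{1.6}/(tK^2)))=o(1/n)$. The positions of $\bR$ other than $j$ and its neighbors affect only $O(K)$ rows of $\bC_j$, and only $O(K)$ rows involve both neighbors. So with probability $\Omega(1)$ the draw is spread and
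\begin{equation}\label{eq:qc}
\cX_j(\bE)=pv+(1-2p)\,m\,\nu_j+O(v^{0.8})\qquad\text{for all }j,
\end{equation}
where $\nu_j$ is the number of neighbors of $j$ in $\bE$.

\emph{Decoding.} For large $n$, the value~\eqref{eq:qc} is less than $a_1$ if $\nu_j=0$, less than $v/2$ if $\nu_j=1$, and at least $(v+1)/2\ge a_1$ if $\nu_j=2$. Errors outside $\bR$ have $\nu_j=0$, and correct positions have $\nu_j\le1$. By~\eqref{eq:rule}, $\bD_1$ is contained in $\bR$ and contains all of $\bR$ except possibly its two ends.

Suppose that $\bD_\ell\subseteq\bR$. A position $j\notin\bR$ has $\cX_j(\bD_\ell)\le m+O(K)<b$. A position $j\in\bD_\ell$ with both neighbors in $\bD_\ell$ has $\cX_j(\bD_\ell)\ge2m-O(K)\ge a$. By induction, for $1\le\ell\le L$, the set $\bD_\ell$ is contained in $\bR$ and contains its middle $2(L-\ell)+1$ positions. Hence $\bD_L\ne\emptyset$, which proves the first claim.

For majority thresholds and $L\ge2$, Theorems~\ref{thm:two} and~\ref{thm:more} and Proposition~\ref{prop:tail} give $\ln\DFR_{(L)}=-\frac v2\ln v+O(v)$. The second claim follows.
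\end{proof}

\end{document}
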